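\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\hypersetup{colorlinks,citecolor=blue,linkcolor=blue}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{A short proof and a correction of the approximate Nash theorem for a mean field game of spiking neurons}
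\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the theorem of Bo, Yang and Wang on approximate Nash equilibria in a linear-quadratic game of $n$ spiking neurons. From one completion of squares and one coupling estimate, we compute, up to a vanishing error, the gain that a neuron can obtain by deviating. It follows that their strategies form an approximate Nash equilibrium if and only if they reproduce the mean field from which they were computed. This condition holds for every horizon when the jump measure has mass one and, in the limiting population, the neurons differ only in their initial potentials. It can fail otherwise, so the original statement is false in general. For an arbitrary limiting distribution on the compact type space, we show that the same feedback formula with a corrected mean field gives an approximate Nash equilibrium for every horizon outside a locally finite set.
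\end{abstract}

\section{Introduction}

In a widely used class of stochastic models for neuronal networks, the membrane potential of a neuron drops when it spikes, rises when other neurons spike, and is drawn towards the population average by gap junctions (cf.\ \cite{GL13} and \cite{DG15}). \cite{BYW24} let each neuron apply a costly external control in order to stay close to that average. Their main result, Theorem 4.1, asserts that certain explicit feedback strategies form an approximate Nash equilibrium when the number $n$ of neurons is large.

Results of this kind go back to the mean field game (MFG) theory of \cite{HM06} and \cite{LL07}. \cite{HC07} treat linear-quadratic games with heterogeneous agents, \cite{BS16} study a general linear-quadratic class, and \cite{BC19} allow controlled jumps. The usual proof establishes moment bounds, reduces to bounded deviations, and compares the finite game with its limit both with and without a deviation; see \cite{FM26} for a recent instance. The proof in \cite{BYW24} follows this pattern and uses four comparisons of costs. \cite{BL23} instead retain an error term that grows quadratically with the deviation, as we do. A second approach works with Riccati equations for the finite game and gives errors of order $1/n$ in diffusion models, as in \cite{HY21}. In this way \cite{L26} bounds the gain from deviating, for an arbitrary prescribed mean, in terms of the failure of that mean to be consistent. This upper bound is the closest result we know to the two-sided estimate below.

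In this paper, we give a short proof that uses a single comparison of costs. We write the control of the deviating neuron as its prescribed feedback plus a perturbation $v$, and we give the same $v$ to a decoupled copy of that neuron. The perturbation cancels in the difference, so one estimate covers all neurons, with or without a deviation. Completing the square then shows that the cost is
\[
V+\|v+d\|^2+o(1)\,\bigl(1+\|v+d\|^2\bigr),
\]
uniformly in $v$. Here $V$ is a constant and $d$ is a deterministic function that vanishes when the mean field is consistent. The theorem can be read off from this formula. We need no separate moment bounds uniform in $n$ for the interacting system, no reduction to bounded deviations, no HJB equation and no implicit function theorem. The tools are classical: the coupling is the synchronous one of \cite{S91}, and the scalar Riccati equation has the form solved by \cite{CF15}.

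The formula also shows that consistency is necessary, and as a result Theorem 4.1 of \cite{BYW24} is \emph{false in the generality in which it is stated}. (We refer throughout to the version of December 2024.) There are two reasons. First, their limiting synaptic input is correct only for a jump measure of mass one. Second, their mean field is an average of equilibria of single-type populations, and this need not be an equilibrium of the mixed population. Example~\ref{ex} is a counterexample with two types. We therefore prove the following, under the standing assumptions of their paper (Corollary~\ref{cor}).
\begin{itemize}
\item Their conclusion holds if and only if their mean field is consistent. Our proof thus covers every case in which their theorem is true, and it gives a bound on the error.
\item If the limiting types differ only in the initial potential, their conclusion holds for every horizon, once the mass of the jump measure is taken into account.
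\item For an arbitrary limiting type distribution, their feedback formula with a corrected mean field gives an approximate Nash equilibrium, except possibly for finitely many horizons in each bounded interval. We do not decide whether such exceptional horizons occur.
\end{itemize}

Section~\ref{sec:model} recalls the game. Section~\ref{sec:MFE} treats the best response and the fixed point problem. The main theorem is proved in Section~\ref{sec:ANE}, and Appendix~\ref{sec:app} contains the proofs of two auxiliary results.

\section{The Model}\label{sec:model}

We work in the setting of \cite{BYW24}. Fix $T>0$ and a filtered probability space $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ satisfying the usual conditions. Let $N^1,\dots,N^n$ be independent $\mathbb F$-Poisson random measures on $[0,T]\times[0,1]$ with intensity $\nu(dz)dt$, and let $\tilde N^j$ be the compensated measures. The set $\cA$ of admissible controls consists of the real c\`adl\`ag adapted processes $\theta$ with $\|\theta\|^2:=\E\int_0^T\theta_t^2dt<\infty$.

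Neuron $j$ has a type $p_j=(u_j,a_j,c_j)$ in a compact set $\cO\subset(0,\infty)^3$. Its potential starts at $U_0^j=u_j$ and satisfies
\begin{equation}\label{U}
dU^j_t=\bigl[-a_j(U^j_t-\bar U_t)+c_j\theta^j_t\bigr]dt-\int_0^1zU^j_{t-}N^j(dt,dz)+\frac1n\sum_{q\ne j}\int_0^1\phi(zU^q_{t-})N^q(dt,dz),
\end{equation}
where $\bar U=\frac1n\sum_jU^j$ and $\phi(x)=kx+\ell$ with $k,\ell>0$. Put
\[
\lambda:=\nu([0,1]),\qquad \nu_1:=\int_0^1z\,\nu(dz),\qquad \nu_2:=\int_0^1z^2\nu(dz),\qquad r:=(k-1)\nu_1 .
\]
The model assumes $\nu_1<\infty$. Since $\ell>0$, the last term of \eqref{U} is then defined only if $\lambda<\infty$, which we therefore also assume. All stochastic equations below are linear, and they have unique solutions with square-integrable suprema.

Neuron $i$ minimizes $J_i(\boldsymbol\theta):=\cQ(U^i-\bar U,\theta^i)$, where
\[
\cQ(Y,\theta):=\E\left[\int_0^T\bigl(\theta_t^2+\rho\theta_tY_t+\beta Y_t^2\bigr)dt+\gamma Y_T^2\right].
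\]
Here $\beta,\gamma,\rho>0$ and $\beta_0:=\beta-\rho^2/4>0$, so that $\cQ\ge0$.

\begin{definition}[Approximate Nash Equilibrium]
The Nash gap of neuron $i$ under a profile $\boldsymbol\theta^*$ is
\[
\epsilon_{n,i}:=J_i(\boldsymbol\theta^*)-\inf_{\theta^i\in\cA}J_i(\theta^i,\boldsymbol\theta^{*,-i})\ge0 .
\]
The profiles $\boldsymbol\theta^*$, one for each $n$, form an approximate Nash equilibrium if $\max_{i\le n}\epsilon_{n,i}\to0$.
\end{definition}

Our profiles are in feedback form. As in the proof of \cite{BYW24}, the other neurons keep their feedback functions when neuron $i$ deviates. The results are the same if they keep their control processes instead (Remark~\ref{rem:open}). The following assumption of their paper is in force throughout.

\begin{assumption}\label{Ap}
The measures $\mu_n:=\frac1n\sum_{j=1}^n\delta_{p_j}$ converge weakly to a probability measure $\mu$ on $\cO$.
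\end{assumption}

We write $p=(u,a,c)$ for a generic type and $\bar u:=\int u\,\mu(dp)$. A subscript $j$ stands for $p_j$.

\section{Mean Field Equilibrium}\label{sec:MFE}

A \emph{forecast} is a pair $\xi=(m,L)\in C^1([0,T])\times\R$. It predicts the average potential $m$ and the synaptic input rate $k\nu_1m+L$. Given $\xi$, a representative neuron of type $p$ minimizes $\cQ(X-m,\theta)$ subject to
\begin{equation}\label{X}
dX_t=\bigl[-a(X_t-m(t))+c\theta_t+k\nu_1m(t)+L\bigr]dt-\int_0^1zX_{t-}N(dt,dz),\qquad X_0=u,
\end{equation}
where $N$ is any one of the $N^j$.

\subsection{The best response solution}

Let $A_p$ solve the Riccati equation
\begin{equation}\label{A}
A_p'=K_p^2+(2a+2\nu_1-\nu_2)A_p-\beta,\qquad A_p(T)=\gamma,\qquad\text{where } K_p:=cA_p+\frac\rho2 .
\end{equation}
If $\delta^-<0<\delta^+$ are the roots of $\delta^2+(2a+\rho c+2\nu_1-\nu_2)\delta=c^2\beta_0$, then
\begin{equation}\label{Aexp}
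A_p(t)=\frac{\beta_0(E-1)+\gamma(\delta^+E-\delta^-)}{c^2\gamma(E-1)+\delta^+-\delta^-E}>0,\qquad E:=e^{(\delta^+-\delta^-)(T-t)} .
\end{equation}
Set $g_p:=a+\nu_1+cK_p$. For a forecast $\xi=(m,L)$, put $w:=rm+L-m'$, and define $b_p=b_p^\xi$ and a feedback $\alpha_p^\xi$ by
\begin{gather}
b_p'=g_pb_p-A_p(w+\nu_2m),\qquad b_p(T)=0,\label{b}\\
\alpha_p^\xi(t,x):=-K_p(t)\bigl(x-m(t)\bigr)-c\,b^\xi_p(t).\label{alpha}
\end{gather}
The coefficients are continuous in $(t,p)\in[0,T]\times\cO$, and hence bounded. In the notation of \cite{BYW24}, $2b_p^\xi(t)=B_p(t,m,k\nu_1m+L)$, so \eqref{alpha} is their feedback formula.

\begin{lemma}\label{lem:square}
There are constants $V_p^\xi$, bounded in $p\in\cO$, such that for every $\theta\in\cA$ the solution of \eqref{X} satisfies
\[
\cQ(X-m,\theta)=V_p^\xi+\bigl\|\theta-\alpha_p^\xi(\cdot,X)\bigr\|^2 .
\]
\end{lemma}

\begin{proof}
We omit the index $p$. The process $Y:=X-m$ satisfies
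\[
dY_t=\bigl[-(a+\nu_1)Y_t+c\theta_t+w(t)\bigr]dt-\int_0^1z\bigl(Y_{t-}+m(t)\bigr)\tilde N(dt,dz).
\]
By It\^o's formula, $AY^2+2bY$ has drift
\[
A'Y^2+2b'Y+2(AY+b)\bigl[-(a+\nu_1)Y+c\theta+w\bigr]+\nu_2A(Y+m)^2 .
\]
Its compensated jump part has mean zero, because the integrand is $O(1+Y_{t-}^2)$. By \eqref{A} and \eqref{b}, the sum of the drift and $\theta^2+\rho\theta Y+\beta Y^2$ is
\[
(\theta+KY+cb)^2+2bw+\nu_2Am^2-c^2b^2 .
\]
Integrating and taking expectations gives the claim, with
$V^\xi=A(0)Y_0^2+2b(0)Y_0+\int_0^T(2bw+\nu_2Am^2-c^2b^2)dt$.
\end{proof}

\subsection{The fixed point problem}

Suppose that every neuron uses the feedback \eqref{alpha}. We define the mean potential $x_p$ of type $p$ and the population mean $M$ by
\begin{equation}\label{x}
x_p'=-a(x_p-M)+c\,\alpha_p^\xi(t,x_p)-\nu_1x_p+k\nu_1M+\ell\lambda,\qquad x_p(0)=u,\qquad M=\int x_p\,\mu(dp).
\end{equation}
This is a linear initial value problem in the Banach space $C(\cO)$. It has a unique solution, and $M\in C^1([0,T])$ with $M(0)=\bar u$.

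\begin{definition}[Mean Field Equilibrium]
The outcome of a forecast $\xi$ is the forecast $\hat\xi:=(M,\ell\lambda)$. We call $\xi$ consistent, or a mean field equilibrium, if $\hat\xi=\xi$.
\end{definition}

The rest of this subsection identifies consistent forecasts and is not used in the proof of Theorem~\ref{thm}. We begin with the construction of \cite{BYW24}, which solves a separate fixed point problem for each type. It is handled by a standard argument for linear forward-backward equations (cf.\ \cite{BS16} and \cite{HZ19}).

\begin{lemma}\label{lem:type}
For each $L\in\R$ and $p\in\cO$, there is a unique $m=m^{(p)}\in C^1([0,T])$ with
\begin{equation}\label{type}
m'=rm+L-c^2b_p^{(m,L)},\qquad m(0)=u .
\end{equation}
Both $m^{(p)}(t)$ and its time derivative are continuous in $(t,p,T)$ for $0\le t\le T$.
\end{lemma}

\begin{proof}
The differential equation in \eqref{type} says that $w=c^2b_p$. With $\kappa:=a+\nu_1+\rho c/2$, equations \eqref{b} and \eqref{type} are therefore equivalent to
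\begin{equation}\label{bvp}
m'=rm+L-c^2b,\qquad b'=\kappa b-\nu_2A_pm,\qquad m(0)=u,\quad b(T)=0 .
\end{equation}
If $u=L=0$, then $e^{-(r+\kappa)t}mb$ vanishes at $0$ and at $T$ and has derivative $-e^{-(r+\kappa)t}(c^2b^2+\nu_2A_pm^2)$. This forces $b\equiv0$, and then $m\equiv0$. Hence, for fixed $m(0)$, the affine map $b(0)\mapsto b(T)$ has nonzero slope. Its coefficients are continuous in $(p,T)$, and so is its unique zero.
\end{proof}

Put $m^*:=\int m^{(p)}\mu(dp)$ and $\xi_L^*:=(m^*,L)$. The forecast used in Theorem 4.1 of \cite{BYW24}, defined in their equation (4.1), is $\xi_\ell^*$.

\begin{proposition}\label{prop}
Fix all data other than the horizon $T$.
\begin{itemize}
\item[{\rm(i)}] If $(a,c)$ is $\mu$-a.s.\ constant, then $\xi^*_{\ell\lambda}$ is consistent for every $T$.
\item[{\rm(ii)}] If $\Cov_\mu(u,\,a+\gamma c^2+\rho c/2)\ne0$, then for all sufficiently small $T$ no $\xi_L^*$ is consistent.
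\item[{\rm(iii)}] For every $\mu$, there is a set $\mathcal T\subset(0,\infty)$, with finitely many points in each bounded interval, such that a unique consistent forecast exists for every $T\notin\mathcal T$.
\end{itemize}
\end{proposition}

\begin{proof}
Consistency requires $L=\ell\lambda$, so in (i) and (ii) we take $\xi=\xi^*_{\ell\lambda}$.

(i) The functions $K_p$ and $b_p^{(m,L)}$ do not depend on $u$, and the latter is affine in $m$. Integrating \eqref{type} and \eqref{x} against $\mu$ gives
\[
(m^*)'=rm^*+\ell\lambda-c^2b^\xi,\qquad M'=rM+\ell\lambda-c^2b^\xi-cK(M-m^*).
\]
Since $M(0)=m^*(0)$, it follows that $M=m^*$.

(ii) Write $b^{(p)}$ for the function $b$ in \eqref{bvp}. The same integration at $t=0$ gives, for any $\mu$,
\begin{equation}\label{slope}
M'(0)-(m^*)'(0)=-\Cov_\mu\bigl(u,\,a+cK_p(0)\bigr)+\int c^2\bigl(b^{(p)}(0)-b_p^\xi(0)\bigr)\mu(dp).
\end{equation}
By Lemma~\ref{lem:type}, $m^{(p)}$ and $m^*$ are bounded in $C^1$, uniformly in $p$ and $T\le1$. The last integral is therefore $O(T)$ by \eqref{b}. Moreover, $K_p(0)\to c\gamma+\rho/2$ uniformly as $T\to0$. Thus \eqref{slope} is nonzero for small $T$.

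Part (iii) is proved in Appendix~\ref{sec:app}.
\end{proof}

\begin{example}\label{ex}
Take $T=\beta=\gamma=\rho=k=\ell=1$ and $\nu=\delta_0$, so that $\lambda=1$ and $\nu_1=\nu_2=0$. Let the types alternate between $p_1=(1,1,1)$ and $p_2=(3,4,1)$, and take $\xi=\xi_\ell^*$. By \eqref{bvp}, $b^{(p)}=0$ and $m^{(p)}(t)=u+t$. Hence $m^*(t)=2+t$, $w=0$ and $b_p^\xi=0$. Since $A_p'\ge-1$, we have $0<A_p\le2$, and \eqref{slope} gives
\[
M'(0)-(m^*)'(0)=-\tfrac12\bigl(3+A_{p_2}(0)-A_{p_1}(0)\bigr)<-\tfrac12 .
\]
So $\xi_\ell^*$ is not consistent. By Proposition~\ref{prop}(ii), the same types give an inconsistent $\xi^*_\ell$ for any finite $\nu$ when $T$ is small.
\end{example}

\section{Approximate Nash Equilibrium}\label{sec:ANE}

Fix a forecast $\xi=(m,L)$ with outcome $\hat\xi=(M,\ell\lambda)$. The \emph{profile generated by $\xi$} is
\begin{equation}\label{profile}
\theta_t^{*,j}:=\alpha_j^\xi(t,U_t^j),\qquad j=1,\dots,n .
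\end{equation}
It is admissible, since the feedbacks are affine with continuous coefficients. The feedbacks $\alpha_p^\xi$ and $\alpha_p^{\hat\xi}$ have the same slope, so their difference
\[
d_p:=\alpha_p^\xi-\alpha_p^{\hat\xi}=K_p(m-M)-c\bigl(b_p^\xi-b_p^{\hat\xi}\bigr)
\]
is a continuous function of $(t,p)$ alone. Finally, put
\[
\eta_n:=\frac1{\sqrt n}+\sup_{t\le T}\left|\int x_p(t)\,(\mu_n-\mu)(dp)\right| .
\]
The integral tends to zero for each $t$ by Assumption~\ref{Ap}, and it is Lipschitz in $t$ uniformly in $n$. Hence $\eta_n\to0$. From now on, $C$ denotes a constant that depends only on $\xi$ and the data of the model. In particular, it does not depend on $n$, the neuron or the deviation.

\begin{theorem}\label{thm}
Under Assumption~\ref{Ap}, the Nash gaps of the profile \eqref{profile} satisfy
\begin{equation}\label{gap}
\max_{i\le n}\Bigl|\,\epsilon_{n,i}-\|d_i\|^2\Bigr|\le C\eta_n .
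\end{equation}
If $\xi$ is consistent, the profile is therefore an approximate Nash equilibrium, with error at most $C\eta_n$. Conversely, if $m(0)=\bar u$ and the profile is an approximate Nash equilibrium, then $\xi$ is consistent.
\end{theorem}

Fix $i$. For $v\in\cA$, let $U^1,\dots,U^n$ solve \eqref{U} with the controls
\[
\theta^j_t=\alpha_j^\xi(t,U_t^j)+\mathbf 1_{\{j=i\}}v_t ,
\]
and write $J_i[v]$ for the resulting cost of neuron $i$. The choice $v=0$ gives \eqref{profile}. Every deviation $\theta^i\in\cA$ has this form, with $v=\theta^i-\alpha_i^\xi(\cdot,U^i)\in\cA$. Thus
\[
\epsilon_{n,i}=J_i[0]-\inf_{v\in\cA}J_i[v].
\]
Let $X^j$ solve \eqref{X} for the forecast $\hat\xi$, the type $p_j$ and the noise $N^j$, under the control $\alpha_j^\xi(t,X_t^j)+\mathbf 1_{\{j=i\}}v_t$. The following coupling estimate is proved in Appendix~\ref{sec:app}.

\begin{lemma}\label{lem:coupling}
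With $\Lambda:=1+\|v\|^2$, we have, for all $j\le n$ and $t\le T$,
\[
\E|X_t^j|^2\le C\Lambda,\qquad \E|U_t^j-X_t^j|^2+\E|\bar U_t-M(t)|^2\le C\eta_n^2\Lambda .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm}]
By the definition of $J_i$, and by Lemma~\ref{lem:square} for the forecast $\hat\xi$ with $V:=V_i^{\hat\xi}$,
\[
J_i[v]=\cQ\bigl(U^i-\bar U,\ \alpha_i^\xi(\cdot,U^i)+v\bigr),\qquad
V+\|v+d_i\|^2=\cQ\bigl(X^i-M,\ \alpha_i^\xi(\cdot,X^i)+v\bigr).
\]
The quadratic form $\cQ(Y,\theta)$ is bounded for the norm $(\sup_t\E Y_t^2+\|\theta\|^2)^{1/2}$. By Lemma~\ref{lem:coupling}, the second pair of arguments has norm at most $C\Lambda^{1/2}$, and the two pairs differ by at most $C\eta_n\Lambda^{1/2}$. Since $\eta_n$ and $d_i$ are bounded, there is a constant $C_0$ such that
\begin{equation}\label{key}
\Bigl|J_i[v]-V-\|v+d_i\|^2\Bigr|\le C_0\eta_n\bigl(1+\|v+d_i\|^2\bigr)\qquad\text{for all } v\in\cA .
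\end{equation}
Suppose that $C_0\eta_n\le1$. Then \eqref{key} gives $J_i[v]\ge V-C_0\eta_n$ for every $v$, as well as
\[
J_i[-d_i]\le V+C_0\eta_n,\qquad \bigl|J_i[0]-V-\|d_i\|^2\bigr|\le C\eta_n .
\]
These three inequalities prove \eqref{gap}. If $C_0\eta_n>1$, then \eqref{gap} follows from $0\le\epsilon_{n,i}\le J_i[0]\le C$. For a consistent $\xi$ we have $d_p=0$, which proves the second assertion.

For the converse, averaging \eqref{gap} over $i$ gives $\int\|d_p\|^2\mu(dp)=\lim_n\frac1n\sum_i\epsilon_{n,i}=0$. Hence $d_p\equiv0$ for some $p$. With $e:=m-M$, this means that
\[
b_p^\xi-b_p^{\hat\xi}=\Bigl(A_p+\frac{\rho}{2c}\Bigr)e .
\]
In particular $e(T)=0$, while $e(0)=0$ by hypothesis. Insert this identity in the difference of the equations \eqref{b} for $\xi$ and $\hat\xi$. The terms $A_pe'$ cancel, leaving
\[
\frac{\rho}{2c}\,e'=\Bigl(\frac{g_pK_p}{c}-A_p'-(r+\nu_2)A_p\Bigr)e+(\ell\lambda-L)A_p .
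\]
Since $A_p>0$ and $e(0)=0$, variation of constants shows that $e(T)$ is a positive multiple of $\ell\lambda-L$. Therefore $L=\ell\lambda$, and then $e\equiv0$.
\end{proof}

The strategies in Theorem 4.1 of \cite{BYW24} are the profile generated by $\xi_\ell^*$, and $m^*(0)=\bar u$. Theorem~\ref{thm} and Proposition~\ref{prop} now give the corrected form of that theorem.

\begin{corollary}\label{cor}
Under Assumption~\ref{Ap}, the following hold.
\begin{itemize}
\item[{\rm(i)}] The profile of \cite{BYW24} is an approximate Nash equilibrium if and only if $\xi_\ell^*$ is consistent, that is, $\lambda=1$ and $M=m^*$. This fails in Example~\ref{ex} and in the situation of Proposition~\ref{prop}{\rm(ii)}.
\item[{\rm(ii)}] If $(a,c)$ is $\mu$-a.s.\ constant, then for every $T$ the profile generated by $\xi^*_{\ell\lambda}$ is an approximate Nash equilibrium. When $\lambda=1$, this is the profile of \cite{BYW24}.
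\item[{\rm(iii)}] For every $\mu$ and every $T\notin\mathcal T$, the profile generated by the unique consistent forecast is an approximate Nash equilibrium.
\end{itemize}
Each of these approximate equilibria has error $O(\eta_n)$.
\end{corollary}

Lemma~\ref{lem:coupling} with $v=0$ shows that $\bar U$ converges to $M$. Example~\ref{ex} therefore also contradicts Lemma 4.1(iii) of \cite{BYW24}, which asserts convergence to $m^*$. The proof given there bounds an average of signed terms with type-dependent weights by a multiple of the unweighted average, and that step is not valid in general.

\appendix
\section{Proofs of Auxiliary Results}\label{sec:app}

\begin{proof}[Proof of Lemma~\ref{lem:coupling}]
Each $X^j$ solves a scalar linear equation with bounded coefficients, so the It\^o isometry and Gronwall's lemma give $\E|X_t^j|^2\le C\Lambda$. The processes $X^j$, $j\ne i$, are independent, and their means are the functions $x_j$ of \eqref{x}. Their average with $X^i$, denoted $\bar X:=\frac1n\sum_jX^j$, satisfies
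\[
\bar X-M=\frac1n\sum_{j\ne i}(X^j-x_j)+\frac1n(X^i-x_i)+\int x_p\,(\mu_n-\mu)(dp).
\]
Hence $\E|\bar X_t-M(t)|^2\le C\eta_n^2\Lambda$. Put $D^j:=U^j-X^j$ and $\Delta(t):=\max_j\E|D_t^j|^2$. Then
\begin{equation}\label{aux}
\E|\bar U_t-M(t)|^2\le2\Delta(t)+C\eta_n^2\Lambda,\qquad \E|U_t^j|^2\le2\Delta(t)+C\Lambda .
\end{equation}
When we subtract the equations for $U^j$ and $X^j$, the perturbation $v$ cancels. For every $j$, including $j=i$, we get $D_0^j=0$ and
\begin{equation}\label{D}
dD_t^j=\bigl[-g_j(t)D_t^j+(a_j+k\nu_1)(\bar U_t-M(t))\bigr]dt-\int_0^1zD_{t-}^j\tilde N^j(dt,dz)+dR_t^j,
\end{equation}
where
\[
R_t^j:=\frac1n\sum_{q\ne j}\int_0^t\!\!\int_0^1\phi(zU_{s-}^q)\tilde N^q(ds,dz)-\frac1n\int_0^t(k\nu_1U_s^j+\ell\lambda)\,ds .
\]
The martingales in this sum are orthogonal, so \eqref{aux} gives $\E|R_t^j|^2\le\frac Cn\int_0^t(\Delta(s)+\Lambda)ds$. By \eqref{D}, the It\^o isometry and \eqref{aux},
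\[
\Delta(t)\le C\int_0^t\Delta(s)\,ds+C\eta_n^2\Lambda .
\]
Gronwall's lemma gives $\Delta\le C\eta_n^2\Lambda$, and \eqref{aux} completes the proof.
\end{proof}

\begin{remark}\label{rem:open}
Suppose that the neurons $j\ne i$ keep their control processes when $i$ deviates. For these $j$, the drift in \eqref{D} gains the term $c_jK_j(D^j-D^{j,0})$, where $D^{j,0}$ is the difference for $v=0$. We have just shown that $\E|D_t^{j,0}|^2\le C\eta_n^2$, so the last Gronwall inequality is unchanged. Thus Theorem~\ref{thm} and Corollary~\ref{cor} also hold under this convention.
\end{remark}

\begin{proof}[Proof of Proposition~\ref{prop}{\rm(iii)}]
We use the analytic Fredholm theorem \citep[Theorem VI.14]{RS80}. It states that if $\zeta\mapsto\mathcal K_\zeta$ is a holomorphic family of compact operators on a Hilbert space, defined on a connected open set $G\subset\mathbb C$, and $I-\mathcal K_\zeta$ is invertible at one point, then $I-\mathcal K_\zeta$ is invertible outside a set with no limit point in $G$.

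A consistent forecast has $L=\ell\lambda$ and $m(0)=\bar u$. Forecasts with these two properties correspond bijectively to functions $w\in C([0,T])$ through
\[
m'=rm+\ell\lambda-w,\qquad m(0)=\bar u .
\]
Given $w$, define $m$ in this way, then $b_p$ by \eqref{b}, and then $y_p$ by
\[
y_p'=-g_py_p-c^2b_p+w,\qquad y_p(0)=u-\bar u .
\]
The function $m+y_p$ solves the differential equation in \eqref{x} with $m$ in place of $M$. By uniqueness, consistency is equivalent to $\int y_p\,\mu(dp)\equiv0$. This integral vanishes at $t=0$, so the condition is equivalent to
\begin{equation}\label{fred}
w=\int(g_py_p+c^2b_p)\,\mu(dp)=:w_0+\mathcal K_Tw,
\end{equation}
where $w_0$ is the value of the integral at $w=0$ and $\mathcal K_T$ is linear. The right side is a continuous function for every $w\in L^2$, so it suffices to solve \eqref{fred} in $L^2$.

Substitute $t=Ts$ to work in $L^2(0,1)$. By variation of constants, the linear part of each of the three equations for $m$, $b_p$ and $y_p$ is solved by $T$ times an integral operator with bounded kernel. Hence $\mathcal K_T$ has a bounded kernel and is compact, and $\mathcal K_0=0$.

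Fix $T_0>0$. The denominator in \eqref{Aexp} is an entire function of $\tau=T-t$, and it is at least $\delta^+-\delta^-$ for $\tau\ge0$. Since $\cO$ is compact, it is bounded away from zero, uniformly in $p$, for $\tau$ in some bounded open rectangle $G\subset\mathbb C$ containing $[0,T_0]$. If $T\in G$, then $\tau=T(1-s)\in G$ for all $s\in[0,1]$. Thus $A_p(Ts)$, $g_p(Ts)$ and the kernel of $\mathcal K_T$ extend to uniformly bounded holomorphic functions of $T\in G$. By the analytic Fredholm theorem, \eqref{fred} has a unique solution for all but finitely many $T\in(0,T_0]$. This solution is real by uniqueness. Since $T_0$ is arbitrary, the proof is complete.
\end{proof}

\end{document}
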